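# AN ELEMENTARY PROOF OF PETERSON'S PROJECTION THEOREM FOR ORDINARY AND GEOMETRIC DUALITY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Peterson showed that, for a closed convex program in finite dimensions satisfying a relative interior condition, the ordinary dual problem arises from the geometric dual problem by an attained suboptimization. We give a short proof that invokes no theorem of convex analysis. An induction on the dimension produces a single linear inequality, and rescaling its variables yields all the geometric dual constraints. Convexity and the relative interior condition are retained; closedness is not needed.

**Keywords:** Geometric programming, Lagrangian duality, suboptimization, projection, relative interior.

## CONTENTS

1. Introduction
2. The primal problem
3. The ordinary dual problem
4. The geometric dual problem
5. The key lemma
6. The basic inequality
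7. The main results
8. Some comparisons

References

## 1. Introduction.

The ordinary dual of a convex program, in the form used here, goes back to Falk [4]. The geometric dual is Peterson's generalization [7] of the dual studied by Duffin, Peterson and Zener [3].

Peterson [8] proved that the first dual is a projection of the second, provided that the data are closed and convex and satisfy a relative interior condition. His proof recasts the Lagrangian minimization as an unconstrained geometric program, computes the dual of that program, and applies Fenchel's theorem [10, Theorem 31.4].

He later extended the principle to general perturbational duals [9]. McLinden [6] analyzed the relation between the geometric and Lagrangian models by perturbational duality, allowing nonclosed functions, so no priority is claimed here for dispensing with closedness. Boţ, Grad and Wanka [2] derived Peterson's duals from perturbation theory, and Frenk and Still [5] derived unconstrained geometric duality from Lagrangian duality. These four descriptions rest on the authors' abstracts; the detailed comparison in section 8 is with [8].

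The proof below uses only the definitions and the least upper bound property of the real numbers. Two of its ingredients are classical. Lemma A is a form of the existence theorem for subgradients [10, Theorem 23.4], and we prove it by the one-dimensional extension step of Helly, Hahn and Banach. That step is also Fourier–Motzkin elimination, which Basu, Martin and Ryan [1] used to prove Slater's theorem. The set of differences to which we apply the lemma comes from the usual perturbational treatment of Fenchel's theorem.

The simplification lies in working only with strictly positive scale variables $\kappa_j$, and in reading dual feasibility directly from the resulting inequality. This removes the conjugate calculus, the closedness verifications and the calculus of relative interiors.

## 2. The primal problem.

We restate the data of [7,8] so that no other source is needed. Let $I$ and $J$ be disjoint, possibly empty, finite sets of positive integers, and put $I_0=\{0\}\cup I$. For each $k\in I_0\cup J$, let $g_k$ be a real-valued function on a nonempty subset $C_k$ of the Euclidean space $E_{n_k}$. Its conjugate is

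$$h_k(y^k)=\sup_{c\in C_k}\,[\langle y^k,c\rangle-g_k(c)],$$

and $D_k$ is the set on which $h_k$ is finite. A vector $x\in E_n$, where $n=\sum_k n_k$, consists of blocks $x^k\in E_{n_k}$. Let $X\subseteq E_n$ be a nonempty cone, with dual cone

$$Y=\{y\mid \langle x,y\rangle\ge0\text{ for all }x\in X\}.$$

For $j\in J$, define

$$g_j^+(x^j,\kappa_j)=\begin{cases}\kappa_j\,g_j(x^j/\kappa_j)&\text{if }\kappa_j>0\text{ and }x^j/\kappa_j\in C_j,\\[2pt] \sup_{d\in D_j}\langle x^j,d\rangle&\text{if }\kappa_j=0\text{ and this supremum is finite,}\end{cases}$$

and let $C_j^+$ be the set of pairs covered by these two cases. Put

$$C=\{(x,\kappa)\mid x^k\in C_k,\ k\in I_0;\ \ (x^j,\kappa_j)\in C_j^+,\ j\in J\}.$$

**PROBLEM A.** *Minimize $g_0(x^0)+\sum_J g_j^+(x^j,\kappa_j)$ subject to $(x,\kappa)\in C$, $x\in X$, and $g_i(x^i)\le0$ for $i\in I$.*

For any set $S$, the symbol $\operatorname{ri}S$ denotes the interior of $S$ relative to its affine hull.

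## 3. The ordinary dual problem.

Let $\lambda=(\lambda_i)_{i\in I}\ge0$, and adopt the convention $\lambda_0=1$. The ordinary Lagrangian and its infimum are

$$L_o(x,\kappa;\lambda)=\sum_{I_0}\lambda_kg_k(x^k)+\sum_Jg_j^+(x^j,\kappa_j),\qquad H_o(\lambda)=\inf_{(x,\kappa)\in C,\ x\in X}L_o(x,\kappa;\lambda).$$

**PROBLEM B$_o$.** *Maximize $H_o$ over $T_o=\{\lambda\ge0\mid H_o(\lambda)\text{ is finite}\}$.*

We write $\psi_o$ for the supremum and $T_o^*$ for the set of maximizers.

## 4. The geometric dual problem.

For $i\in I$, define

$$h_i^+(y^i,\lambda_i)=\begin{cases}\lambda_i\,h_i(y^i/\lambda_i)&\text{if }\lambda_i>0\text{ and }y^i/\lambda_i\in D_i,\\[2pt] \sup_{c\in C_i}\langle y^i,c\rangle&\text{if }\lambda_i=0\text{ and this supremum is finite,}\end{cases}$$

and let $D_i^+$ be the set of pairs covered by these two cases.

**PROBLEM B.** *Minimize $H(y,\lambda)=h_0(y^0)+\sum_Ih_i^+(y^i,\lambda_i)$ over the set $T$ of pairs $(y,\lambda)$ satisfying*

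$$y\in Y;\qquad y^0\in D_0;\qquad (y^i,\lambda_i)\in D_i^+,\ i\in I;\qquad y^j\in D_j\ \text{ and }\ h_j(y^j)\le0,\ j\in J.$$

We write $\psi$ for the infimum and $T^*$ for the set of minimizers.

Moving each positive $\lambda_i$ inside the supremum that defines $h_i$ gives

$$H(y,\lambda)=\sum_{I_0}\ \sup_{c\in C_k}\,[\langle y^k,c\rangle-\lambda_kg_k(c)].\tag{1}$$

Thus, for $\lambda\ge0$, the pair $(y,\lambda)$ lies in $T$ exactly when the suprema in (1) are finite and

$$\langle y,x\rangle\ge0\quad(x\in X),\qquad\qquad \langle y^j,c\rangle\le g_j(c)\quad(c\in C_j,\ j\in J).\tag{2}$$

## 5. The key lemma.

The vector $y$ that solves the suboptimization will be constructed one coordinate at a time.

**Lemma A.** *Let $M\subseteq E_n\times E_1$ be convex, and suppose that*

(α) *$r\ge0$ whenever $(0,r)\in M$,*

(β) *for each $(u,r)\in M$ there are $\varepsilon>0$ and $r'$ with $(-\varepsilon u,r')\in M$.*

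*Then some $y\in E_n$ satisfies $\langle y,u\rangle\le r$ for all $(u,r)\in M$.*

*Proof.* Use induction on $n$, the case $n=0$ being (α). For $n\ge1$, write points of $M$ as $p=(v,s,r)$, where $s$ is the last coordinate of $u$. The section $s=0$ of $M$ is convex and inherits (α) and (β). Hence there is $w\in E_{n-1}$ such that the linear function $f(p)=r-\langle w,v\rangle$ is nonnegative on that section.

If $p,p'\in M$ have $s>0>s'$, the convex combination $(sp'-s'p)/(s-s')$ lies in the section. Therefore $sf(p')-s'f(p)\ge0$, that is,

$$f(p')/s'\le f(p)/s .$$

By (β), either both signs of $s$ occur in $M$ or neither does. In the first case let $t$ be the supremum of the left-hand quotients; it is finite and does not exceed any right-hand quotient. In the second case let $t=0$. Then $ts\le f(p)$ throughout $M$, so $y=(w,t)$ has the required property. q.e.d.

## 6. The basic inequality.

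Put

$$T(\lambda)=\{y\mid(y,\lambda)\in T\},\qquad \Lambda=\{\lambda\mid T(\lambda)\ne\emptyset\},\qquad \psi(\lambda)=\inf_{y\in T(\lambda)}H(y,\lambda),$$

and let $T^*(\lambda)$ be the set on which this infimum is attained. One half of the relation between the two duals requires no hypothesis.

**Lemma B.** *If $(y,\lambda)\in T$, then $H_o(\lambda)\ge-H(y,\lambda)$.*

*Proof.* Let $(x,\kappa)\in C$ and $x\in X$. For $j\in J$ we have $\langle y^j,x^j\rangle\le g_j^+(x^j,\kappa_j)$. When $\kappa_j=0$ this holds because $y^j\in D_j$, and when $\kappa_j>0$ it follows from (2) with $c=x^j/\kappa_j$. Taking $c=x^k$ in (1) and adding these inequalities gives

$$L_o(x,\kappa;\lambda)+H(y,\lambda)\ge\langle y,x\rangle\ge0.$$

Now take the infimum over $(x,\kappa)$. q.e.d.

## 7. The main results.

The following term is Peterson's.

**DEFINITION.** Problem A is *projectible* when $T_o=\Lambda$ and $H_o(\lambda)+\psi(\lambda)=0$ for every $\lambda\in T_o$.

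The next statement is Proposition I of [8], with its closedness assumptions omitted.

**PROPOSITION I.** *Suppose that*

(i) *the cone $X$, the sets $C_k$ and the functions $g_k$, $k\in I_0\cup J$, are convex,*

(ii) *some pair $(\bar x,\bar\kappa)$ satisfies*

$$\bar x\in\operatorname{ri}X;\qquad \bar x^k\in\operatorname{ri}C_k,\ k\in I_0;\qquad(\bar x^j,\bar\kappa_j)\in\operatorname{ri}C_j^+,\ j\in J.$$

*Then*

(I) *problem A is projectible,*

(II) *$T^*(\lambda)\neq\emptyset$ for every $\lambda\in\Lambda$.*

*Proof.* The pair $(\bar x,\bar\kappa)$ shows that $H_o(\lambda)<+\infty$ for all $\lambda\ge0$, so Lemma B gives $\Lambda\subseteq T_o$. By Lemma B again, both conclusions will follow if, for each $\lambda\in T_o$, we find $y\in T(\lambda)$ with $H(y,\lambda)\le-H_o(\lambda)$.

Fix $\lambda\in T_o$. Let $P$ be the set of $(z,\kappa)\in C$ with every $\kappa_j>0$, and put

$$M=\{(z-x,\,r)\mid (z,\kappa)\in P,\ \ x\in X,\ \ r\ge L_o(z,\kappa;\lambda)-H_o(\lambda)\}.$$

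We check the hypotheses of Lemma A.

*Convexity.* For $\kappa_j,\kappa_j'>0$ and $0\le\theta\le1$, set $\kappa_j''=\theta\kappa_j+(1-\theta)\kappa_j'$. Then

$$\frac{\theta z^j+(1-\theta)z'^j}{\kappa_j''}=\frac{\theta\kappa_j}{\kappa_j''}\cdot\frac{z^j}{\kappa_j}+\frac{(1-\theta)\kappa_j'}{\kappa_j''}\cdot\frac{z'^j}{\kappa_j'},$$

and the right side is a convex combination. By (i), the part of $C_j^+$ with $\kappa_j>0$ is therefore convex, and $g_j^+$ is convex on it. Since $\lambda\ge0$, the function $L_o(\cdot\,;\lambda)$ is convex on the convex set $P$. Hence $M$ is convex.

*Condition* (α). If $z=x\in X$, then $L_o(z,\kappa;\lambda)\ge H_o(\lambda)$ by the definition of $H_o$.

*Condition* (β). Let $(z,\kappa)\in P$ and $x\in X$. A segment from a point of a set to a relative interior point can be prolonged slightly within the set. So (ii), applied block by block, gives

$$(z_\varepsilon,\kappa_\varepsilon)=(1+\varepsilon)(\bar x,\bar\kappa)-\varepsilon(z,\kappa)\in C,\qquad x_\varepsilon=(1+\varepsilon)\bar x-\varepsilon x\in X$$

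for all small $\varepsilon>0$. In particular $(1+\varepsilon)\bar\kappa_j\ge\varepsilon\kappa_j>0$, so each $\bar\kappa_j$ is positive. Consequently $(z_\varepsilon,\kappa_\varepsilon)\in P$ once $\varepsilon$ is small enough. Since $z_\varepsilon-x_\varepsilon=-\varepsilon(z-x)$, condition (β) holds.

Lemma A now supplies $y$ such that

$$\langle y,z-x\rangle\le L_o(z,\kappa;\lambda)-H_o(\lambda)\qquad\text{for all }(z,\kappa)\in P,\ x\in X.$$

Write $z^k=c^k$ for $k\in I_0$ and $z^j=\kappa_jc^j$ for $j\in J$, and replace $x$ by $tx$. The inequality becomes

$$\sum_{I_0}[\langle y^k,c^k\rangle-\lambda_kg_k(c^k)]+\sum_J\kappa_j[\langle y^j,c^j\rangle-g_j(c^j)]-t\langle y,x\rangle\le-H_o(\lambda),\tag{3}$$

in which all the variables $c^k\in C_k$, $c^j\in C_j$, $x\in X$, $\kappa_j>0$ and $t>0$ may be chosen independently.

Letting $t$, or any one $\kappa_j$, tend to $+\infty$ in (3) proves (2). Letting all of them tend to $0$, and then taking suprema over the $c^k$, shows that the suprema in (1) are finite and that their sum is at most $-H_o(\lambda)$. Thus $y\in T(\lambda)$ and $H(y,\lambda)\le-H_o(\lambda)$. q.e.d.

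The remaining two results of [8] follow as they do there. We include the argument for completeness.

**PROPOSITION II.** *Let problem A be projectible. If either of $\psi_o$ and $\psi$ is finite, then so is the other, $\psi_o+\psi=0$, and*

$$\{\lambda\mid(y,\lambda)\in T^*\text{ for some }y\}=\{\lambda\in T_o^*\mid T^*(\lambda)\ne\emptyset\}.$$

*Proof.* In the extended reals,

$$\psi=\inf_{\lambda\in\Lambda}\psi(\lambda)=-\sup_{\lambda\in T_o}H_o(\lambda)=-\psi_o.$$

Every $(y,\lambda)\in T$ satisfies $H(y,\lambda)\ge\psi(\lambda)\ge\psi$, and it belongs to $T^*$ exactly when both inequalities are equalities. The first equality means that $y\in T^*(\lambda)$, and the second that $\lambda\in T_o^*$. q.e.d.

Conclusion (II) makes the condition $T^*(\lambda)\ne\emptyset$ automatic, which gives the following corollary.

**COROLLARY 1.** *Assume (i) and (ii). If either of $\psi_o$ and $\psi$ is finite, then $\psi_o=-\psi$, and $T_o^*$ is the image of $T^*$ under the projection $(y,\lambda)\mapsto\lambda$.*

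## 8. Some comparisons.

Besides the reformulation, the proof of Proposition I in [8] has four ingredients. Each is eliminated here or replaced by a direct argument.

- The conjugate of $g_j^+$ is computed there with the help of the biconjugate theorem. Here the constraint $h_j(y^j)\le0$ comes from letting $\kappa_j\to+\infty$ in (3). Of the conjugate computations in [8], only the immediate formula (1) remains.
- The Lagrangian must there be closed and convex on all of $C$, a verification that [8] omits as tedious. Here it need only be convex on $P$, which follows from one identity.
- Formulas for the relative interiors of products are needed there. Here only the definition of relative interior is used.
- Fenchel's theorem is quoted there. Here the existence of $y$ is proved in full, in Lemma A.

The passage from $C$ to $P$ also explains why closedness plays no part. Without closedness, $C_j^+$ need not even be convex. For example, take $g_j=0$ on the convex set

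$$C_j=\{(a,b)\mid b>0\}\cup\{(0,0)\}.$$

Then $C_j^+$ contains $((1,0),0)$ and $((0,0),1)$ but not their midpoint. The proof is unaffected, because points with $\kappa_j=0$ take no part in the set $M$, and Lemma B handles them without convexity.
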